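\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\T{\mathcal{T}}
\def\zero{\mathbf{0}}
\def\one{\mathbf{1}}

\title{On the number of bases in conic Graver test sets\\ for Mixed Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puerto and Ruiz Alba build a double test set for mixed integer programs by intersecting cones attached to all the bases of the continuous columns. We study how many bases must be intersected at a time. Consider programs in standard form with $m$ equations, $m+d$ continuous variables and $p\ge2$ integer variables. The worst-case number of bases needed to recover their set is exactly $2^{p-1}-1$. This follows from a sharp Helly-type theorem for Graver bases. To obtain a universal double test set, $\kappa=\min\{m+1,\,d+1,\,2^{p-1}-1\}$ bases suffice. We construct programs that need $(1-o(1))\kappa$ bases as $\kappa\to\infty$, although their continuous part is totally unimodular.
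\end{abstract}

\section{Introduction}

An augmentation algorithm moves from a feasible solution to a better one along directions taken from a prescribed test set. For linear and pure integer programs, the circuits and the Graver basis of the constraint matrix serve all costs and right-hand sides at once \cite{Gra}. For mixed integer programs (MIPs), the analogue of the Graver basis may be infinite, although its vectors have only finitely many integer parts; see Hemmecke \cite{Hem} and Henk, K\"oppe and Weismantel \cite{HKW}.

Puerto and Ruiz Alba \cite{PR} recently organized such integer parts into a \emph{double test set}, and derived from it a finite universal test set for integer right-hand sides. Their construction has two stages. If a basis of the continuous columns is fixed, it is enough to cut the orthants of the integer variables by the rows of its simplex tableau and to take the Hilbert bases of the pieces. For a general MIP they cut by the tableaux of all bases simultaneously, and obtain a set $\G^*$. They name the number of bases and the computation of the Hilbert bases as the bottlenecks of the method.

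There is a hierarchy between these two stages. Let $\G^{(k)}$ be the set obtained by using at most $k$ bases at a time, in all possible ways. An augmentation joins two solutions, each with its own basis, so one might expect $k=2$ to be enough. In this paper we find how large $k$ has to be.

Our contribution consists of two results, for programs in standard form with $m$ equations, $m+d$ continuous variables and $p\ge2$ integer variables. First, $\G^{(k)}=\G^*$ always holds for $k=2^{p-1}-1$, and no smaller $k$ works for all matrices, even if $d=1$ (Theorem~\ref{th:gamma}). Second, $\G^{(k)}$ always yields a universal double test set when $k$ equals
\[
\kappa=\min\{m+1,\ d+1,\ 2^{p-1}-1\}
\]
(Theorem~\ref{th:upper}), and the worst case requires $(1-o(1))\kappa$ bases as $\kappa\to\infty$, whichever term attains the minimum (Theorem~\ref{th:lower}). For $m,p\ge d+2$ the worst case is exactly $d+1$. The truncation can be a substantial improvement: it can reduce the largest entry from exponential to linear in $p$. However, no fixed number of bases works in general.

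The closest results on test sets are those of \cite{Hem,HKW,PR}, which use all the bases, and the norm bounds of Brand, Kouteck\'y, Lassota and Ordyniak \cite{BKLO}. We know of no earlier lower bound on the number of bases. On the geometric side, the theorem of Doignon, Bell and Scarf \cite{Doi,Bel,Sca} gives the upper bound $2^p$ by a direct application; see \cite{ABDL} for its quantitative version. We reach $2^{p-1}-1$ by adding a central symmetry to the parity argument of Bell and Scarf. The usual extremal example for their theorem does not apply here, because all our hyperplanes pass through the origin. Moreover, one basis supplies $m$ hyperplanes, so a lower bound must prevent every basis from supplying many useful ones.

In Section~\ref{se:review} we recall the construction of \cite{PR} and define the hierarchy. Section~\ref{se:gstar} determines when it reaches $\G^*$. Section~\ref{se:upper} gives the smaller double test set, and Section~\ref{se:lower} contains the main construction. Section~\ref{se:end} closes with some open questions.

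\section{Review of Results on Double Test Sets}\label{se:review}

We use the terminology of \cite{PR} and consider the standard form
\begin{equation}\tag{MIP}\label{eq:mip}
\min\{c^Tx \mid A^Rx^R+A^Ix^I=b,\ x\ge\zero,\ x=(x^R,x^I)\in\R^{n_R}\times\Z^{n_I}\}.
\end{equation}
The data $A=(A^R,A^I)$, $b$ and $c$ are integer, and $A^R$ has full row rank $m\ge1$. Throughout,
\[
p=n_I\ge2,\qquad d=n_R-m\ge1 .
\]
We write $[p]=\{1,\dots,p\}$ and $z(E)=\sum_{j\in E}z_j$. The relation $u\sqsubseteq z$ means that each $u_j$ lies between $0$ and $z_j$. A \textbf{form} is a linear function on $\R^p$.

Given a basis $B$ of $A^R$ and $z\in\Z^p$, let $D_Bz\in\R^{n_R}$ be equal to $-B^{-1}A^Iz$ on the columns of $B$ and to zero elsewhere. The vector $(D_Bz,z)\in\ker A$ is a \textbf{basic-integer direction}. We call the rows of $-B^{-1}A^I$ the \textbf{forms of $B$}.

Let $\F$ be a nonempty family of bases. If we prescribe a sign, $\ge0$ or $\le0$, for every coordinate of $z$ and every form of every basis in $\F$, we get a pointed rational cone. Its Hilbert basis consists of its nonzero integer points that are not the sum of two such points. Let $\G_\F$ be the union of these Hilbert bases over all choices of signs. In the language of \cite{PR}, this is a union of \emph{conic Graver bases}. The family $\F=\{B\}$ gives their set $\G_B^*$ for the restricted program, and the family of all bases gives their set $\G^*$.

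\begin{definition}
Let $z\in\Z^p\setminus\{\zero\}$. A \textbf{splitting} of $z$ is a pair $\{u,z-u\}$ with $u\in\Z^p$, $u\sqsubseteq z$ and $u\ne\zero,z$. A form $w$ \textbf{separates} it if $w(u)\,w(z-u)<0$. A set of forms \textbf{certifies} $z$ if every splitting of $z$ is separated by one of its members.
\end{definition}

The next lemma restates a description of $\G^*$ noted in \cite[Section 3.2]{PR}.

\begin{lemma}\label{le:cert}
A nonzero $z\in\Z^p$ belongs to $\G_\F$ if and only if the forms of the bases in $\F$ certify $z$.
\end{lemma}

\begin{proof}
Let $C$ be any of the above cones that contains $z$. If $z$ is the sum of two nonzero integer points of $C$, these points form a splitting that none of the forms separates. Conversely, let $\{u,z-u\}$ be such a splitting. For each of the forms and coordinates $w$, both $w(u)$ and $w(z-u)$ lie between $0$ and $w(z)$. Hence $u,z-u\in C$.
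\end{proof}

For $G\subseteq\Z^p$, let $\T(G)$ be the set of basic-integer directions with integer part in $G\cup\{\zero\}$. Let $\C(A^R)$ be the set of circuits of $A^R$, padded with zeros. The pair $(\T(G),\C(A^R))$ is a \textbf{universal double test set} if, for all $b$ and $c$, every non-optimal feasible solution can be moved to a better feasible solution by adding one element of $\T(G)$ and a nonnegative combination of padded circuits. In this case we say that $G$ is \textbf{sufficient}.

The nonnegative combinations of circuits fill $\ker A^R$. Therefore $G$ is sufficient if and only if, for all $b$ and $c$ and every non-optimal feasible $x$, there is a feasible $\bar x$ with
\begin{equation}\label{eq:suff}
c^T\bar x<c^Tx,\qquad \bar x^I-x^I\in G\cup\{\zero\}.
\end{equation}
The double test set theorem of \cite{PR} states that $\G^*$ is sufficient.

\begin{definition}
For $k\ge1$, let $\G^{(k)}$ be the union of the sets $\G_\F$ with $|\F|\le k$. We denote by $\gamma(A)$ the least $k$ such that $\G^{(k)}=\G^*$, and by $\beta(A)$ the least $k$ such that $\G^{(k)}$ is sufficient. Finally, $\beta(m,d,p)$ is the largest value of $\beta(A)$ over all matrices with parameters $m,d,p$.
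\end{definition}

By Lemma~\ref{le:cert}, $\G^{(1)}\subseteq\G^{(2)}\subseteq\dots\subseteq\G^*$. The theorem of \cite{PR} gives $\beta(A)\le\gamma(A)\le\binom{m+d}{m}$.

\section{Recovering the set $\G^*$}\label{se:gstar}

We first count forms, which is a question on pure integer programs. Afterwards we pass from forms to bases.

\subsection{Integer Programs}

The rows of an integer matrix $W$ certify $z$ exactly when $(z,-Wz)$ lies in the Graver basis of $(W\mid I)$. Thus the following theorem says that every Graver element of a system $Wz\le b$, $z\ge\zero$ in $p$ variables already arises from $2^{p-1}-1$ rows of $W$ or fewer, and that this number is best possible.

\begin{theorem}\label{th:helly}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] If a finite set of forms certifies $z\in\Z^p\setminus\{\zero\}$, then so does a subset with at most $2^{p-1}-1$ elements.
\item[(b)] There is a set of $2^{p-1}-1$ integer forms that certifies $(1,2,1,\dots,1)\in\Z^p$, while no proper subset does.
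\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\{w_1,\dots,w_N\}$ be an inclusion-minimal subset that certifies $z$. We may assume $N\ge1$. Put
\[
Z=\{u\in\Z^p : u\sqsubseteq z\}\setminus\{\zero,z\},\qquad
g_i(u)=|w_i(2u-z)|-|w_i(z)| .
\]
The form $w_i$ separates $\{u,z-u\}$ if and only if $g_i(u)>0$. Each $g_i$ is convex and satisfies
\[
g_i(z-u)=g_i(u),\qquad g_i(\zero)=g_i(z)=0,\qquad g_i(z/2)\le0 .
\]

Let $\varepsilon_0=\min_{u\in Z}\max_i g_i(u)>0$. Call $\varepsilon\in[\varepsilon_0,\infty)^N$ \emph{admissible} if no $u\in Z$ has $g_i(u)<\varepsilon_i$ for all $i$. The admissible vectors form a closed set that contains $\varepsilon_0\one$. This set is bounded. Indeed, by minimality, for each $i$ some $u\in Z$ has $g_j(u)\le0$ for all $j\ne i$, and then $\varepsilon_i\le g_i(u)$.

Fix an admissible $\varepsilon$ with the largest sum of coordinates. No $\varepsilon_i$ can be increased and $Z$ is finite, so there are $u_1,\dots,u_N\in Z$ with
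\[
g_i(u_i)=\varepsilon_i,\qquad g_j(u_i)<\varepsilon_j\quad(j\ne i).
\]
Consider the points $\zero,\,z,\,u_1,\,z-u_1,\dots,u_N,\,z-u_N$. On this list $g_j\le\varepsilon_j$, with equality only at $u_j$ and $z-u_j$. Also $u_j\ne z/2$. Hence the $2N+2$ points are distinct.

Suppose that two of them are congruent modulo $2$, and let $u$ be their midpoint. It is an integer point of the box between $\zero$ and $z$. Since $\zero$ and $z$ are vertices of this box, $u\in Z$. For every $j$, convexity gives $g_j(u)<\varepsilon_j$ unless the two points are $u_j$ and $z-u_j$. In that case $u=z/2$, and again $g_j(u)<\varepsilon_j$. This contradicts admissibility. Therefore $2N+2\le2^p$.

(b) Write the points of $\Z^p$ as $(\tau,\sigma,y)$ with $y\in\Z^{p-2}$, and let $z=(1,2,\one)$. For $v\in\{0,1\}^{p-2}$, put
\[
\delta_v(s,y)=\sum_{j:\,v_j=0}y_j+\sum_{j:\,v_j=1}(s-y_j).
\]
If $y$ is a $0/1$ vector and $s\ge0$, then
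\[
\delta_v(s,y)=\|y-v\|_1+(s-1)\|v\|_1\ge-(p-2).
\]
We take the following $2^{p-1}-1$ forms and assign a splitting of $z$ to each of them:
\begin{align*}
\varphi_v&=2p\,\tau+2\delta_v(\sigma,y)-\sigma, & P_v&=\{(0,1,v),\,(1,1,\one-v)\} && (\text{all } v),\\
\psi_v&=2p\,\sigma+2\delta_v(\tau,y)-\tau, & Q_v&=\{(1,0,v),\,(0,2,\one-v)\} && (v\ne\one).
\end{align*}
On the integer points $u\sqsubseteq z$, the form $\varphi_v$ is positive when $\tau=1$, and $\psi_v$ is positive when $\sigma\ge1$. For $y\in\{0,1\}^{p-2}$ we also have
\[
\varphi_v(0,1,y)=\psi_v(1,0,y)=2\|y-v\|_1-1,\qquad
\varphi_v(0,2,y)\ge2\|y\|_1-2 .
\]
The first value is negative exactly when $y=v$, and the second is nonnegative for $y\ne\zero$. Thus, among the listed splittings, $\varphi_v$ separates exactly $P_v$ and $\psi_v$ separates exactly $Q_v$. In particular, no proper subset of the forms certifies $z$.

Every splitting of $z$ has one part with $\tau=0$ and one with $\tau=1$. If the splitting is not listed, the first part is $(0,2,\zero)$, or $(0,0,y)$ with $y\ne\zero$. These splittings are separated too, because $\varphi_\zero(0,2,\zero)=-2$ and $\varphi_\one(0,0,y)=-2\|y\|_1$. So the whole set certifies $z$.
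\end{proof}

\subsection{Mixed Integer Programs}

If we simply attach a slack variable to each of the above forms, a single basis displays all of them. To place them in different bases, we use matrices whose continuous part has a single circuit, up to sign. Given integer forms $a_1,\dots,a_m$, put $a_0=0$ and consider the equations
\begin{equation}\label{eq:one}
y_l-y_0-a_l(z)=b_l\qquad(l\in[m]),
\end{equation}
with continuous variables $y_0,\dots,y_m$. Here $d=1$. For each $j\in\{0,\dots,m\}$ there is a basis that omits $y_j$, and its forms are $a_l-a_j$ for $l\ne j$.

\begin{theorem}\label{th:gamma}
Every matrix with $p\ge2$ integer columns satisfies $\gamma(A)\le2^{p-1}-1$. For each $p\ge2$, equality holds for some matrix with $d=1$.
\end{theorem}

\begin{proof}
Let $N=2^{p-1}-1$. By Lemma~\ref{le:cert} and Theorem~\ref{th:helly}(a), each $z\in\G^*$ is certified by at most $N$ forms of bases. Choosing a basis for each of them shows that $z\in\G^{(N)}$.

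For the second claim, let $z=(1,2,1,\dots,1)$ and let $w_1,\dots,w_N$ be the forms of Theorem~\ref{th:helly}(b). Let $\ell(u)=u([p])$, and fix an integer $M$ larger than $2|w_i(u)|$ for all $i$ and all $u\sqsubseteq z$. In \eqref{eq:one}, take $m=2N$ and
\[
a_{2i-1}=iM\ell+w_i,\qquad a_{2i}=iM\ell\qquad(i\in[N]).
\]
Divide the indices into the groups $\{0\},\{1,2\},\dots,\{2N-1,2N\}$. If $l$ lies in a later group than $j$, then $a_l-a_j$ is positive at every nonzero integer $u\sqsubseteq z$. So the forms $\pm(a_l-a_j)$ separate no splitting of $z$. The remaining forms of the bases are the $\pm w_i$. Each of them occurs in some basis, and each basis has at most one of them. By Lemma~\ref{le:cert}, $z\in\G^*$, but $z\notin\G_\F$ whenever $|\F|<N$.
\end{proof}

\begin{remark}\label{re:two}
If $m\le2$, then $\gamma(A)=1$. For $m=1$ all bases have the same form, up to a nonzero factor. For $m=2$, the lines spanned by the nonzero columns of $A^R$ divide the plane into closed sectors. Given $z\in\G^*$, take a sector containing $A^Iz$, and a basis $B$ whose columns span its two boundary lines. If no form of $B$ separates $\{u,z-u\}$, then $A^Iu$ and $A^I(z-u)$ lie in that sector. Every row of the inverse of any basis vanishes on one of the lines, so it does not change sign on the sector. Then no form of any basis separates $\{u,z-u\}$, which is impossible. Hence $z\in\G_{\{B\}}$.
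\end{remark}

\section{A smaller double test set}\label{se:upper}

A sufficient set need not contain all of $\G^*$. Following an idea of \cite[Section 5.1]{PR}, we express an improving move through a convex combination of basic-integer directions. We choose these directions in a common orthant, so that they can be split one at a time, as in the decomposition of polyhedra in \cite{Hem,HKW}. Carath\'eodory's theorem then limits their number.

\begin{theorem}\label{th:upper}
Every matrix with parameters $m,d\ge1$ and $p\ge2$ satisfies
\[
\beta(A)\le\kappa:=\min\{m+1,\ d+1,\ 2^{p-1}-1\}.
\]
\end{theorem}

\begin{proof}
We show that $\G^{(k)}$ is sufficient for $k=\min\{m,d\}+1$. Then the larger set $\G^*$ is sufficient too, and Theorem~\ref{th:gamma} gives the third bound.

Let $x$ be feasible and non-optimal. If $x$ can be improved without changing $x^I$, then \eqref{eq:suff} holds. Otherwise $x^R$ is optimal for the linear program obtained by fixing $x^I$. Dual feasibility does not depend on the right-hand side, so every feasible integer part has an optimal continuous part that is basic. Since \eqref{eq:suff} involves only $x^I$ and $c^Tx$, we may assume that $x^R$ is supported on a basis $B$.

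Among the feasible solutions better than $x$, choose $\bar x$ with $\|\bar x^I-x^I\|_1$ minimum, and with $\bar x^R$ supported on a basis $\bar B$. Write $\bar x-x=(q,z)$, where $z\ne\zero$. The set
\[
Q=\{q'\in\R^{n_R} : A^Rq'=-A^Iz,\ \ q'_jq_j\ge0\text{ for all }j,\ \ q'_j=0\text{ whenever }q_j=0\}
\]
is a pointed polyhedron containing $q$. Its points are supported on $B\cup\bar B$, so
\[
\dim Q\le|B\cup\bar B|-m\le\min\{m,d\}.
\]
By Carath\'eodory's theorem,
\[
q=q^0+\sum_{i=1}^k\lambda_iq^i,\qquad\lambda_i\ge0,\quad\sum_{i=1}^k\lambda_i=1,
\]
where $q^0$ lies in the recession cone of $Q$ and $q^1,\dots,q^k$ are vertices of $Q$. The support of a vertex indexes linearly independent columns. Hence $q^i=D_{B_i}z$ for some basis $B_i$.

We claim that $z\in\G_\F$ for $\F=\{B_1,\dots,B_k\}$. If not, Lemma~\ref{le:cert} gives a splitting $\{u,z-u\}$ with $D_{B_i}u\sqsubseteq q^i$ for all $i$. Put $q'=\sum_i\lambda_iD_{B_i}u$. Then $(q',u)\in\ker A$. Moreover $q'\sqsubseteq q$, because $q^0,\dots,q^k$ lie in a common orthant. The points
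\[
x+(q',u)\qquad\text{and}\qquad x+(q-q',\,z-u)
\]
lie coordinatewise between $x$ and $\bar x$, so both are feasible. Their changes of cost add up to $c^T\bar x-c^Tx<0$, so one of them is better than $x$. This contradicts the choice of $\bar x$, since $u$ and $z-u$ have smaller $\ell_1$-norm than $z$.
\end{proof}

Upper bounds on the variables can be added with continuous slack variables. This increases $m$ but preserves $d$ and $p$, so the last two bounds are unaffected. The next example shows what can be gained by truncating the hierarchy.

\begin{example}
In \eqref{eq:one}, let the $a_l$ be the $2p$ forms $z_1,\dots,z_p,2z_1,\dots,2z_p$. Each $2z_l-z_{l+1}$ is a form of some basis and vanishes at $g=(1,2,4,\dots,2^{p-1})$. If no such form separated a splitting of $g$, both parts would be integer multiples of $g$, which is impossible. Thus $g\in\G^*$.

Since $d=1$, the set $\G^{(2)}$ is sufficient. Its entries have absolute value at most $16p$. To see this, fix two bases. There are indices $i,j$ such that every hyperplane defining their cones has the equation $z_l=0$ or $z_l=\alpha z_h$, with $h\in\{i,j\}$ and $\alpha\in\{\frac12,1,2\}$. The nonzero coordinates of an extreme ray are connected by equations of the second kind, since otherwise one component could be scaled independently. Each such equation involves $i$ or $j$, so a shortest connecting path has at most four edges. Hence the ray has an integer generator with entries of absolute value at most $16$. Finally, an element of a Hilbert basis is a combination of at most $p$ such generators, with coefficients in $[0,1]$.
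\end{example}

\section{Building programs that need many bases}\label{se:lower}

The matrices of Theorem~\ref{th:gamma} have $\beta(A)\le2$, so a lower bound on $\beta$ needs a different construction. This section proves the following result.

\begin{theorem}\label{th:lower}
Let $m,d\ge1$ and $p\ge2$, and let $\kappa=\min\{m+1,\,d+1,\,2^{p-1}-1\}$.
\begin{enumerate}
\item[(a)] $\beta(m,d,p)\ge\min\{m-1,\ d+1,\ p-1\}$. In particular, $\beta(m,d,p)=d+1$ if $m,p\ge d+2$.
\item[(b)] $\beta(m,d,p)\ge\min\{m-p-4,\ d+1,\ 2^{p-2}\}$.
\item[(c)] $\beta(m,d,p)=(1-o(1))\,\kappa$ as $\kappa\to\infty$, uniformly in $m,d,p$.
\end{enumerate}
All three lower bounds hold for matrices with $A^R$ totally unimodular.
\end{theorem}

\subsection{Inequalities with a common budget}

Let $N\ge2$ and $L\ge0$. Given integer forms $w_1,\dots,w_N$ and $v_1,\dots,v_L$, and integers $h_1,\dots,h_L$, consider the program
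\begin{equation}\label{eq:budget}
\begin{aligned}
\min\quad & z([p])-(p+1)z_1\\
\text{s.t.}\quad & s_i-t_i-Nw_i(z)=-1 && (i\in[N]),\\
& t_1+\dots+t_N+Nz_1=N,\\
& y_l+v_l(z)=h_l && (l\in[L]),\\
& s,t\in\R^N_+,\quad y\in\R^L_+,\quad z\in\Z^p_+ .
\end{aligned}
\end{equation}
The variable $t_i$ pays for a violation of $Nw_i(z)\ge1$. These payments share a budget, which drops to zero when $z_1=1$. Each continuous column has at most one entry $1$, at most one entry $-1$, and zeros elsewhere, so $A^R$ is totally unimodular. The columns of $s$, $t_1$ and $y$ form a basis. Thus $m=N+L+1$ and $d=N-1$.

\begin{lemma}\label{le:budget}
Let $u_1,\dots,u_N\in\{0,1\}^p\setminus\{\one\}$ have first coordinate $1$. Assume that
\begin{enumerate}
\item[(i)] $w_i(u_i)=0$, $w_j(u_i)\ge1$ for $j\ne i$, and $w_j(\one-u_i)\ge0$ for all $i,j$;
\item[(ii)] no $v_l$ separates any of the splittings $\{u_i,\one-u_i\}$, and $h_l\ge0$ for all $l$;
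\item[(iii)] $z=\one$ is the unique solution in $\Z^p_+$ of
\[
z_1=1,\qquad z([p])\le p,\qquad w_i(z)\ge1\ \ (i\in[N]),\qquad v_l(z)\le h_l\ \ (l\in[L]).
\]
\end{enumerate}
Then $\beta(m',d',p')\ge N$ for all $m'\ge N+L+1$, $d'\ge N-1$ and $p'\ge p$.
\end{lemma}

\begin{proof}
The point $z=\zero$, $s=\zero$, $t=\one$, $y=h$ is feasible for \eqref{eq:budget} and has cost $0$. A feasible solution of negative cost has $z_1\ge1$, and the budget equation then forces $z_1=1$ and $t=\zero$. In this situation $s_i=Nw_i(z)-1$ is nonnegative exactly when $w_i(z)\ge1$, and the cost is negative exactly when $z([p])\le p$. By (iii), a better solution exists and its integer part is $\one$. Therefore every sufficient set contains $\one$.

We now show that the forms of any one basis separate at most one of the $N$ splittings $\{u_i,\one-u_i\}$. A basis contains every $y_l$, and at least one of $s_j,t_j$ for every $j$. It has $N+L+1$ columns, so it contains both $s_j$ and $t_j$ for exactly one index $j=j_0$. Let $J$ be the set of indices $j\ne j_0$ for which $t_j$ is basic, and write
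\[
\rho_S(z)=\sum_{j\in S}w_j(z)-z_1\qquad(S\subseteq[N]).
\]
Solving the homogeneous equations gives the forms of the basis:
\begin{gather*}
y_l=-v_l,\qquad t_j=-Nw_j\ \ (j\in J),\qquad s_j=Nw_j\ \ (j\notin J\cup\{j_0\}),\\
t_{j_0}=N\rho_J,\qquad s_{j_0}=N\rho_{J\cup\{j_0\}} .
\end{gather*}
By (i) and (ii), the forms in the first line separate none of the $N$ splittings. The first coordinate of $\one-u_i$ is zero, so $\rho_S(\one-u_i)\ge0$, with equality if $S=\emptyset$. Also $\rho_S(u_i)\ge0$ if $S$ contains an index other than $i$. Hence $\rho_S$ can separate $\{u_i,\one-u_i\}$ only if $S=\{i\}$. At most one of $J$ and $J\cup\{j_0\}$ is a singleton, which proves the claim.

Any $N-1$ bases thus leave some splitting of $\one$ unseparated. By Lemma~\ref{le:cert}, $\one\notin\G^{(N-1)}$, so $\beta(A)\ge N$.

It remains to enlarge the parameters. We increase $m$ by adding rows with $v_l=0$ and $h_l=0$. We increase $d$ and $p$ by adding zero columns of cost zero, whose variables start at $0$. The new continuous columns belong to no basis. Every better solution now has an integer part $(\one,z')$, and the same argument applies to its splittings $\{(u_i,\zero),(\one-u_i,z')\}$.
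\end{proof}

\begin{example}\label{ex:small}
Take $p=N+1$, $L=0$, $w_i(z)=z_{i+1}$ and $u_i=\one-e_{i+1}$. Conditions (i) and (ii) are immediate. Condition (iii) holds because $z\ge\one$ and $z([p])\le p$ force $z=\one$. For $N=2$ we minimize $-3z_1+z_2+z_3$ subject to
\[
s_1-t_1-2z_2=-1,\qquad s_2-t_2-2z_3=-1,\qquad t_1+t_2+2z_1=2 .
\]
The only improving move from $z=\zero$ has integer part $(1,1,1)$, and this vector belongs to no set $\G_B^*$. Here $(m,d,p)=(3,1,3)$. By Theorem~\ref{th:gamma} and Remark~\ref{re:two}, these are the smallest parameters for which the restricted programs do not supply a sufficient set.
\end{example}

\begin{remark}
The elements of $\G^{(k)}$ have coprime entries, since no form separates two positive multiples of the same vector. Hence no positive multiple of $\one$ lies in $\G^{(N-1)}$ for the program \eqref{eq:budget}, and arbitrary step lengths do not help. For the same reason, no procedure that attaches continuous parts to the vectors of $\G^{(N-1)}$ can produce a test set for it. This includes the completion procedures of \cite[Section 5]{PR}.
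\end{remark}

\subsection{Using almost all splittings}

The vector $\one\in\Z^p$ has $2^{p-1}-1$ splittings, and Example~\ref{ex:small} uses only $p-1$ of them. To match Theorem~\ref{th:upper} we must use almost all of them. Condition (i) asks for forms that vanish at one chosen point and are nonnegative at the other points and at all their complements. We obtain such forms from colourings.

\begin{definition}
Let $\HH$ be a nonempty family of subsets of $[p]$. A vector $u\in\{0,1\}^p$ is a \textbf{proper colouring} if every $E\in\HH$ contains a coordinate where $u$ is $0$ and a coordinate where $u$ is $1$. We say that $\HH$ is \textbf{tight} if every proper colouring $u$ has $u(E)=1$ for some $E\in\HH$.
\end{definition}

Proper colourings come in pairs $\{u,\one-u\}$, and each pair is a splitting of $\one$.

\begin{lemma}\label{le:colour}
Let $\HH$ be tight, with $2K$ proper colourings. For every $N$ with $2\le N\le K$, the hypotheses of Lemma~\ref{le:budget} can be satisfied with $L=p+2|\HH|+1$.
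\end{lemma}

\begin{proof}
The form $\nu(z)=\sum_j2^jz_j$ is injective on $\{0,1\}^p$. Among the $K$ proper colourings with first coordinate $1$, let $u_1,\dots,u_N$ be those with the largest values of $\nu$, and put $\theta=\min_i\nu(u_i)$.

Fix $i$ and let $U$ be the support of $u_i$. By tightness, some $E\in\HH$ meets $U$ in a single element $a$. Define
\[
w_i(z)=\sum_{j\in U}(z_a-z_j)+p\sum_{j\notin U}z_j .
\]
Let $u$ be any proper colouring. If its support is not contained in $U$, then $w_i(u)\ge p-|U|\ge1$. If it is contained in $U$, then $u(E)\ge1$ forces the coordinate $a$ of $u$ to be $1$, and so $w_i(u)=|U|-u(U)$. Thus $w_i$ vanishes at $u_i$ and is at least $1$ at every other proper colouring. This proves (i). Note also that $w_i(\one)=p(p-|U|)\ge1$.

For $E\in\HH$, let $\chi_E(z)=p\,z(E)-z([p])$. As the $L$ inequalities $v_l(z)\le h_l$ we take
\begin{equation}\label{eq:base}
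z_j\le1\ \ (j\in[p]),\qquad
0\le\chi_E(z)\le\chi_E(\one)\ \ (E\in\HH),\qquad
\nu(z)-\theta z_1\ge0 .
\end{equation}
The forms $z_j$, $\chi_E$ and $\nu-\theta z_1$ are nonnegative at every $u_i$ and every $\one-u_i$, and hence at $\one$. So they separate none of the $N$ splittings, and both $\zero$ and $\one$ satisfy \eqref{eq:base}. This proves (ii), and shows that $\one$ solves the system in (iii).

Finally, let $z\ne\one$ be a point of $\Z^p_+$ with $z_1=1$ that satisfies \eqref{eq:base}. Then $z$ and $\one-z$ are nonzero $0/1$ vectors. From $\chi_E(z)\ge0$ and $\chi_E(\one-z)\ge0$ we get $z(E)\ge1$ and $(\one-z)(E)\ge1$. So $z$ is a proper colouring with $\nu(z)\ge\theta$. Hence $z=u_i$ for some $i$, and $w_i(z)=0$. This proves (iii).
\end{proof}

We need a small tight family for which almost every colouring is proper. It is a modification of the \emph{tribes} construction of Ben-Or and Linial \cite{BL}. A random block of $\ell$ coordinates is $\ell$ times more likely to contain exactly one $1$ than to contain none. We choose $\ell$ so that, with high probability, some block has the first property and no block has the second.

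\begin{lemma}\label{le:tribes}
For all large $p$ there is a tight family $\HH$ of $2^{o(p)}$ subsets of $[p]$ whose number of proper colourings is
\[
\Bigl(1-O\Bigl(\frac{\log\log p}{\log p}\Bigr)\Bigr)2^p .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\ln\ln p$, $\ell=\lfloor\log_2(p/\lambda)\rfloor$ and $n=\lfloor p/\ell\rfloor$, so that $\lambda\le p2^{-\ell}<2\lambda$. Choose $n$ disjoint blocks of size $\ell$ in $[p]$. Let $\HH$ consist of the blocks, and of all the sets formed by taking exactly two elements from each block. Then
\[
|\HH|\le n+\binom{\ell}{2}^{n}\le p+\ell^{2p/\ell}=2^{o(p)}.
\]

A proper colouring has at least one $1$ in every block. It cannot have two in every block, since it would then be constant on a set of the second kind. So some block has exactly one $1$, and $\HH$ is tight.

Conversely, a colouring is proper if no block is constant, some block has exactly one $1$, and some block has exactly one $0$. Indeed, any two elements of the former block include a $0$, and any two of the latter include a $1$. Since $n\ell2^{-\ell}\ge(p-\ell)2^{-\ell}\ge\lambda-1$, a uniformly random colouring fails to be proper with probability at most
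\[
2n2^{-\ell}+2\bigl(1-\ell2^{-\ell}\bigr)^n\le\frac{4\lambda}{\ell}+2e^{1-\lambda}
=O\Bigl(\frac{\log\log p}{\log p}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In (a) and (b), let $N$ be the stated minimum. We may assume $N\ge2$. Part (a) follows from Example~\ref{ex:small}, Lemma~\ref{le:budget} and Theorem~\ref{th:upper}. For (b), the family $\HH=\{\{1,2\}\}$ is tight, with $K=2^{p-2}$ and $L=p+3$, so Lemmas~\ref{le:colour} and~\ref{le:budget} apply.

For (c), the upper bound is Theorem~\ref{th:upper}. Let $p_0$ be the integer with $2^{p_0-2}\le\kappa<2^{p_0-1}$. Then $p_0\le p$, and $p_0\to\infty$ with $\kappa$. Take the family of Lemma~\ref{le:tribes} on $[p_0]$. It satisfies
\[
K=(1-o(1))2^{p_0-1}\ge(1-o(1))\kappa,\qquad L=p_0+2|\HH|+1=o(\kappa),
\]
where the error terms depend only on $\kappa$. Put $N=\min\{K,\,\kappa-L-2\}=(1-o(1))\kappa$. We have $N+L+1\le\kappa-1\le m$ and $N-1\le d$. Lemmas~\ref{le:colour} and~\ref{le:budget} now give $\beta(m,d,p)\ge N$.

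In every case $A^R$ is the continuous part of \eqref{eq:budget}, possibly with additional zero columns, so it is totally unimodular.
\end{proof}

\section{Concluding remarks}\label{se:end}

We have measured how far the passage from one basis to all bases in \cite{PR} can be shortened. The number of bases needed to recover $\G^*$ is determined exactly as a function of $p$. The number needed for a universal double test set is determined asymptotically as a function of $m$, $d$ and $p$, and exactly when $m,p\ge d+2$.

The lower bounds concern sets built from conic Graver bases of intersections of the cones of \cite{PR}. They do not restrict other constructions. For instance, the norm bounds of \cite{BKLO} give a sufficient set by listing all integer vectors in a ball.

Two exact values remain open. When $m$ and $d$ are unrestricted, we have not determined the lower-order term of the worst case of $\beta$. Already for $p=3$, our bounds leave the values $2$ and $3$. When $d$ and $p$ are unrestricted and $m\ge3$, the worst case lies between $m-1$ and $m+1$.

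\end{document}
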